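# Characterizing Solid Ordering Cones in Uniformly Convex Commodity Spaces by Retractions onto Free-disposal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the ordering cone has an interior point, the shortage function moves every point continuously into a given closed free-disposal set. We ask whether any continuous procedure can do this when the interior is empty. For a closed convex cone in a uniformly convex Banach space, we prove that all nonempty closed free-disposal sets are retracts of the space if, and only if, the cone has nonempty interior. If the interior is empty and the cone spans a dense subspace, more is true: some nonconvex free-disposal set contains a compact set of efficient points that cannot be uniformly approximated by feasible points depending continuously on finitely many continuous parameters. The same holds for the natural cones of $L^1$ and $l^1$. When these spaces are separable, the example can be chosen so that efficiency and weak efficiency coincide. In an arbitrary Banach space, we also compute the best constant, over all closed free-disposal sets, comparing the displacement of a retraction with the distance to the set. For solid cones in reflexive spaces, the shortage function attains this constant.

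**Keywords.** Vector optimization, Scalarization, Efficiency, Free disposal, Infinite dimensional commodity space, Retract.

**AMS Subject Classification:** 90C29, 90C26, 46B40, 54C55.

## 1 Introduction

Nonconvex vector optimization relies heavily on one construction: a point is translated in a fixed positive direction until it reaches the feasible set. The length of this translation is the scalarizing function of Gerth and Weidner [17], known in production theory as the shortage function. If the direction is interior to the ordering cone and the set is closed with free disposal, the translation depends continuously on the point. It then parametrizes the whole weakly efficient frontier, with no convexity assumption. This fact is used in equilibrium theory [5] and in the study of efficient production [6].

The natural cones of $L^p$ and $l^p$, $1\le p<+\infty$, have no interior points. Flores-Bazán, Flores-Bazán and Laengle [16] showed that, with the quasi-relative interior in place of the interior, the scalarizing function still tests whether a given point is efficient or weakly efficient. They also characterized the equality of the two notions, motivated by the better tractability of weak efficiency. This raises the question of how much of that tractability survives. A fixed direction may fail to reach the set at all, but one could let the direction vary with the point, or use another continuous procedure altogether.

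We give two answers. The first is quantitative and holds for every closed convex cone, other than the whole space, in a Banach space. Theorem 4.1 determines the best constant $C$ for which each closed free-disposal set has a retraction moving every point by at most $C$ times its distance to the set. For a solid cone in a reflexive space, a single fixed direction attains this constant. In the worst case over the sets, therefore, no continuous procedure improves on the shortage function.

The second answer is our main result, Theorem 6.2. In a uniformly convex space, all closed free-disposal sets are retracts only if the closed convex ordering cone is solid. No bound on the displacement is imposed here. If the cone is not solid and spans a dense subspace, we construct a compact set of efficient points that admits no arbitrarily accurate feasible continuous description by finitely many parameters. The theorem also covers the natural cone of $L^1$. In separable spaces, the equality of efficiency and weak efficiency studied in [16] does not remove the obstruction (Corollary 6.3). The sets constructed are nonconvex, as they must be by Dugundji's theorem [13].

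The closest earlier results in optimization concern particular procedures or particular norms. Tammer and Zălinescu [24] relate Lipschitz properties of the scalarizing function to interiority conditions. Best approximation by free-disposal sets in the maximum norm is treated in [22], and retracts arising from max-plus convexity in [18]. The papers [2, 3] show that *optimal* ways of making a financial position acceptable can be discontinuous, whereas we require no optimality. Feasible parametric approximations of convex frontiers with finitely many objectives are constructed in [15].

In a Banach lattice, free-disposal sets are contractible and locally contractible, so the obstruction cannot be an ordinary hole. We obtain it from Dranishnikov's dimension-raising cell-like map [12]. The idea of using that map to disprove a retraction property is due to Cauty [10], who constructed a metric linear space, necessarily not locally convex, that is not an absolute retract. Our sets lie in Banach spaces, and our argument counts, at a sequence of scales, the efficient points lying below a feasible point.

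Section 2 states the problem and Section 3 collects preliminaries. Section 4 computes the best constant. Section 5 contains the topological argument, and Section 6 the main theorem. Sections 7 and 8 treat concrete spaces and show that the assumptions on the space cannot simply be omitted. Section 9 concludes.

## 2 Formulation of the problem

Throughout, $L$ is a real Banach space with closed unit ball $\mathbb B$, and $P\ne L$ is a closed convex cone. It is *solid* if $\operatorname{int}P\neq\emptyset$. By a *free-disposal set* we always mean a nonempty closed set $Y\subseteq L$ with $Y+P=Y$. The distance to $Y$ is denoted by $d_Y$. As in [16], the efficient and weakly efficient sets are

$$E(Y,P):=Y\setminus\big(Y+[P\setminus(-P)]\big),\qquad E_W(Y,P):=Y\setminus(Y+\operatorname{qri}P).$$

Here $\operatorname{qri}P$ consists of those $q\in P$ for which the closed cone generated by $P-q$ is a subspace [7].

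A *restoration rule* for $Y$ is a continuous map $r:L\to Y$ with $r(y)=y$ for $y\in Y$, that is, a retraction onto $Y$.

The basic example comes from the scalarizing function $\xi_{q,S}(y):=\inf\{t\in\mathbb R: y\in tq+S\}$. Suppose that $q+\rho\mathbb B\subseteq P$ with $\rho>0$, and put

$$\sigma(x):=\max\{0,\xi_{-q,Y}(x)\}=\min\{t\ge0:\ x+tq\in Y\}.$$

If $x+tq\in Y$, then $x'+(t+\|x-x'\|/\rho)q\in Y$ for every $x'$. Hence $\sigma$ is finite and $1/\rho$-Lipschitz, and it vanishes on $Y$. The *shortage rule* $r_q(x):=x+\sigma(x)q$ is therefore a restoration rule, and

$$\|r_q(x)-x\|\le\frac{\|q\|}{\rho}\,d_Y(x)\qquad\forall\,x\in L. \tag{1}$$

Our first problem is to compute $\kappa(P)$, the infimum of all $C$ such that every free-disposal set $Y$ has a restoration rule with

$$\|r(x)-x\|\le C\,d_Y(x)\qquad\forall\,x\in L. \tag{2}$$

We set $\kappa(P)=+\infty$ if there is no such $C$.

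The second problem is whether restoration rules exist at all. We also consider a weaker requirement. For a nonempty compact set $A\subseteq Y$, define the *feasible widths*

$$w_n(A,Y):=\inf_{a,b}\ \max_{y\in A}\|b(a(y))-y\|,\qquad w(A,Y):=\inf_n w_n(A,Y),$$

where $a:A\to\mathbb R^n$ and $b:a(A)\to Y$ range over continuous maps. Thus $a$ assigns $n$ parameters to a point, and $b$ returns a feasible point from these parameters. This is a constrained version of the manifold width of [11]. Without the constraint there is no difficulty: $w(A,L)=0$, because a partition of unity gives a map from $A$ into a finite-dimensional subspace that is as close to the identity as desired.

## 3 Basic Definitions and Preliminaries on Cones and Cell-like Maps

We repeatedly use the following selection principle, which goes back to Browder [8].

**(S)** *Let $X$ be a metric space and let $\Gamma:X\rightrightarrows L$ have nonempty convex values. If $\{x:z\in\Gamma(x)\}$ is open for every $z\in L$, then $\Gamma$ has a continuous selection.*

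To see this, average the points $z$ with a locally finite partition of unity subordinate to these open sets.

Let $P^*:=\{f\in L^*:\langle f,y\rangle\ge0\ \ \forall\,y\in P\}$, and put

$$\Sigma:=\{f\in P^*:\|f\|=1\},\qquad \gamma(P):=\inf\{\|f\|:\ f\in\operatorname{conv}\Sigma\}.$$

The cone $P^*$ is pointed exactly when $\operatorname{cl}(P-P)=L$.

**Remark 3.1.** If $\pm f\in P^*$ for some $f\ne0$, then $\{y:|\langle f,y\rangle|=1\}$ is a disconnected free-disposal set. It has no restoration rule.

**Proposition 3.2.** *Let $L$ be reflexive.*

(a) *If $\gamma(P)>0$, there is a unit vector $q$ with $q+\gamma(P)\mathbb B\subseteq P$.*

(b) *If $P$ is not solid and $\operatorname{cl}(P-P)=L$, then $\Sigma$ contains a weakly null sequence.*

*Proof.* (a): Separating $\operatorname{conv}\Sigma$ from the open ball of radius $\gamma(P)$ gives a unit vector $q\in L^{**}=L$ with $\langle f,q\rangle\ge\gamma(P)$ for all $f\in\Sigma$. The bipolar theorem yields the inclusion.

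(b): By (a), $\gamma(P)=0$. So $0$ belongs to the weakly compact set $\operatorname{cl}\operatorname{conv}\Sigma$, and it is an extreme point of this set because $P^*$ is pointed. By Milman's converse to the Krein–Milman theorem, $0$ lies in the weak closure of $\Sigma$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. □

The next lemma is a form of the classical duality between directedness of the ball and additivity of the dual norm; see Asimow [1].

**Lemma 3.3.** *Let $\gamma:=\gamma(P)>0$, $\lambda>1$ and $z_1,\dots,z_n\in\mathbb B$. There is $u$ with $\|u\|\le\lambda/\gamma$ and $u-z_i\in P$ for all $i$.*

*Proof.* Consider the convex set
$$D:=\{(u-v_1,\dots,u-v_n):\ \|u\|\le1/\gamma,\ v_i\in P\}\subseteq L^n.$$
If $(f_1,\dots,f_n)$ is bounded above on $D$, then each $f_i\in P^*$, and its supremum on $D$ is
$$\gamma^{-1}\Big\|\sum f_i\Big\|\ \ge\ \sum\|f_i\|\ \ge\ \sum\langle f_i,z_i\rangle .$$
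Hence $(z_1,\dots,z_n)\in\operatorname{cl}D$. With $\theta:=1-1/\lambda$, we obtain $u_0\in\gamma^{-1}\mathbb B$ and $z_i'\in\mathbb B$ such that $u_0+\theta z_i'-z_i\in P$. Repeat the argument with the $z_i'$, and so on. Since $P$ is closed, $u:=\sum_{l\ge0}\theta^lu_l$ has the required properties. □

We need one deep result from topology. Dimension means covering dimension.

**Theorem 3.4** ([12, 25, 19])**.** *There are an integer $k$, an infinite-dimensional compact metric space $(K,d)$ and a continuous surjection $\varphi:[0,1]^k\to K$ with the following property: every neighborhood $U$ of a fiber of $\varphi$ contains a neighborhood of that fiber which is contractible in $U$.*

Dranishnikov [12] constructed an infinite-dimensional compactum of finite integral cohomological dimension. By the Edwards–Walsh theorem [25], it is a cell-like image of a finite-dimensional compactum. Embedding the latter in a cube and collapsing the fibers gives $\varphi$. The stated property of cell-like sets is in [19].

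We fix $k$, $K$ and $\varphi$ from now on. Open balls in $K$ are written $B(x,\varepsilon)$, and $S^\varepsilon$ is the open $\varepsilon$-neighborhood of $S\subseteq K$. For a finite set $V\subseteq K$, let $\Delta(V)$ be the simplex of probability measures on $V$. Let $\Delta_{m,\rho}(V)$ be the subcomplex of measures whose support has at most $m$ points and diameter at most $\rho$. The following approximate lifting property is standard.

**Lemma 3.5.** *For $m\ge1$ and $\varepsilon>0$ there is $\rho=\rho(m,\varepsilon)>0$ such that, for every finite $V\subseteq K$, some continuous map $g:\Delta_{m,\rho}(V)\to[0,1]^k$ satisfies*
$$d(\varphi(g(\nu)),v)<\varepsilon\qquad\forall\,\nu\in\Delta_{m,\rho}(V),\ \ \forall\,v\in\operatorname{supp}\nu .$$

*Proof.* For $m=1$, choose a preimage of each point. Let $m>1$. Since $\varphi$ is closed, each $z\in K$ has an open neighborhood whose preimage is contractible in $\varphi^{-1}(B(z,\varepsilon/4))$. A Lebesgue number of this cover gives $\theta\in\,]0,\varepsilon/2]$ such that $\varphi^{-1}(B(x,\theta))$ is contractible in $\varphi^{-1}(B(x,\varepsilon/2))$ for every $x$.

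Put $\rho:=\min\{\rho(m-1,\theta/2),\theta/2\}$, and define $g$ on $\Delta_{m-1,\rho}(V)$ by induction, with error less than $\theta/2$. Take a simplex of $\Delta_{m,\rho}(V)$ with $m$ vertices, one of them being $v_0$. Its boundary is mapped into $\varphi^{-1}(B(v_0,\theta))$. So $g$ extends over the simplex with values in $\varphi^{-1}(B(v_0,\varepsilon/2))$. The resulting error is less than $\varepsilon/2+\rho\le\varepsilon$. □

## 4 The Scalarizing Function and the Best Restoration Rule

**Theorem 4.1.** *For every closed convex cone $P\neq L$ in a Banach space,*
$$\kappa(P)=\frac1{\gamma(P)},$$
*where $1/0=+\infty$.*

*Proof.* *Upper bound.* Let $\gamma:=\gamma(P)>0$ and $C>1/\gamma$, and choose $\lambda>1$ with $\lambda^2<C\gamma$. Let $Y$ be a free-disposal set and $X:=L\setminus Y$. The open sets
$$\{x\in X:\|x-y\|<\lambda d_Y(x)\},\qquad y\in Y,$$
cover $X$. Take a locally finite refinement $\{D_i\}$ by relatively closed sets, with corresponding points $y_i\in Y$. For $x\in X$ put
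$$\Gamma(x):=\{z:\ \|z-x\|<Cd_Y(x),\ \ z-y_i\in P\text{ whenever }x\in D_i\}.$$

This is a convex subset of $Y$. It is nonempty by Lemma 3.3, applied to the finitely many vectors $(y_i-x)/(\lambda d_Y(x))$ with $x\in D_i$. Points near $x$ belong only to sets $D_i$ that contain $x$, so (S) gives a continuous selection $r$. Extend $r$ by the identity on $Y$. Then (2) holds, and (2) implies continuity at the points of $Y$.

*Lower bound.* Suppose that every free-disposal set has a rule satisfying (2), for some $C>0$. By Remark 3.1, $P^*$ is pointed. Assume that a convex combination $\pi=\sum_{i=1}^n\lambda_if_i$ of elements of $\Sigma$ has norm less than $1/C$, and take one with $n$ minimal.

The $f_i$ are linearly independent. Indeed, a nontrivial relation $\sum c_if_i=0$ has coefficients of both signs, by pointedness, and we may assume $\sum c_i\ge0$. Let $t$ be the largest number for which all $\lambda_i+tc_i\ge0$. Dividing these coefficients by their sum, which is at least $1$, gives a shorter convex combination of norm at most $\|\pi\|$.

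Choose $e_1,\dots,e_n\in L$ biorthogonal to the $f_i$. Let $r$ be a rule satisfying (2) for the free-disposal set
$$Y:=\{y:\ \max_i\langle f_i,y\rangle\ge1\}.$$
For $t$ in the standard simplex of $\mathbb R^n$, put
$$x(t):=-C\sum_{i=1}^n\Big(1-\frac{t_i}{\max_l t_l}\Big)e_i .$$
Then $\max_i\langle f_i,x(t)\rangle=0$. Hence $d_Y(x(t))=1$ and $\|r(x(t))-x(t)\|\le C$.

The closed sets $H_i:=\{t:\langle f_i,r(x(t))\rangle\ge1\}$ cover the simplex. If $t_i=0$, then $\langle f_i,r(x(t))\rangle\le-C+C=0$, so $t\notin H_i$. By the Knaster–Kuratowski–Mazurkiewicz lemma, some $t$ belongs to every $H_i$. For this $t$,
$$1\le\langle\pi,r(x(t))-x(t)\rangle\le C\|\pi\|<1,$$
a contradiction. Thus $\gamma(P)\ge1/C$. □

**Corollary 4.2.** *Let $L$ be reflexive. Then $\kappa(P)<+\infty$ if, and only if, $P$ is solid. In that case there is $q\in\operatorname{int}P$ such that, for every free-disposal set, the shortage rule $r_q$ satisfies* (2) *with $C=\kappa(P)$.*

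*Proof.* Combine Theorem 4.1, Proposition 3.2(a) and (1). □

Corollary 4.2 leaves open the existence of rules with large displacement. The next two sections address this question.

## 5 An Obstruction at Infinitely Many Scales

A *labelling* is a correspondence $G:K\rightrightarrows K$ with nonempty values and finite range, such that each set $K_v:=\{x:v\in G(x)\}$ is closed. Equivalently, it is a finite closed cover of $K$ indexed by points of $K$.

In the next lemma, the size of the labelling is bounded in terms of the number of clusters in a support, independently of the number of points in it.

**Lemma 5.1.** *For integers $m,N\ge1$ and $\varepsilon>0$ there is $\delta=\delta(m,N,\varepsilon)>0$ with the following property. Let $V\subseteq K$ be finite, and let $x\mapsto\mu_x$ be a continuous map from $K$ to $\Delta(V)$. Assume that each $\operatorname{supp}\mu_x$ has at most $m$ points and is a union of at most $N$ sets of diameter at most $\delta$. Then there is a labelling $G$ with*
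$$|G(x)|\le2^kN^3,\qquad G(x)\subseteq(\operatorname{supp}\mu_x)^\varepsilon\qquad\forall\,x\in K .$$

*Proof.* Take $\rho=\rho(m,\varepsilon/2)$ and $g$ from Lemma 3.5. Put $\delta:=4^{-N^2}\rho$, and $s_i:=4^i\delta$ for $1\le i\le N^2$.

Call a finite set *$i$-split* if none of its mutual distances belongs to $]s_i,2s_i]$. On such a set, $d(v,v')\le s_i$ is an equivalence relation. Its classes, which we call *$i$-classes*, have diameter at most $\rho$.

Each support is $i$-split for some $i$. To see this, write it as a union of at most $N$ pieces of diameter at most $\delta$. Distances within a piece are less than $s_1$. Distances between two given pieces lie in an interval of length $2\delta$, which meets at most one of the intervals $]s_i,2s_i]$. There are fewer than $N^2$ pairs of pieces, so one of these intervals is missed. Moreover, an $i$-split support has at most $N$ classes, since each piece lies in one class.

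Subdivide $[0,1]^k$ into equal closed cubes $D$ with $\operatorname{diam}\varphi(D)<\varepsilon/2$, and choose $v_D\in\varphi(D)$. Let $G(x)$ consist of the points $v_D$ for which there are $i$ and $c$ such that

- $\operatorname{supp}\mu_x$ is $i$-split, and $c$ is one of its $i$-classes;
- $\mu_x(c)\ge1/N$;
- $g(\mu_x(\cdot\mid c))\in D$, where $\mu_x(\cdot\mid c)$ is the conditional measure on $c$.

Then $G(x)$ is nonempty and contained in $(\operatorname{supp}\mu_x)^\varepsilon$. There are at most $N^2$ choices for $i$, then $N$ for $c$, and then $2^k$ for $D$. This gives the bound on $|G(x)|$.

It remains to check closedness. Let $x_l\to x$ and $v\in G(x_l)$ for all $l$. Passing to a subsequence, we may assume that $S:=\operatorname{supp}\mu_{x_l}$ and the corresponding $i,c,D$ do not depend on $l$. The support $S'$ of $\mu_x$ is contained in $S$, so it is $i$-split. Since $\mu_x(c)\ge1/N$, the set $c\cap S'$ is nonempty, and hence is an $i$-class of $S'$. The conditional measures converge to $\mu_x(\cdot\mid c\cap S')$. As $g$ is continuous and $D$ is closed, $v\in G(x)$. □

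Given integers $N_j\geq 1$ and numbers $\delta_j>0$, $j\ge1$, call a set $T\subseteq K$ *thin* if, for every $j\ge1$, each subset of $T$ with mutual distances greater than $\delta_j$ has at most $N_j$ points.

**Theorem 5.2.** *For every sequence $(N_j)_{j\ge1}$ of positive integers there are positive numbers $(\delta_j)_{j\ge0}$, tending to $0$, with the following property. There is no continuous map $a:K\to\mathbb R^n$, for any $n$, together with a correspondence $F:a(K)\rightrightarrows K$ with closed graph, such that for all $x\in K$*

$$F(a(x))\text{ is nonempty and thin,}\qquad d(x,z)\le\delta_0\quad\forall\,z\in F(a(x)). \tag{3}$$

*Proof.* Increasing the $N_j$ only strengthens the assertion, so we assume $N_j\to+\infty$. Put $N_0:=1$ and $M_j:=2^kN_j^3$.

Since $K$ is infinite-dimensional, there is $\varepsilon_0>0$ such that, in every finite closed cover of $K$ by sets of diameter at most $4\varepsilon_0$, some point belongs to more than $M_0$ sets [14, Section 1.6]. Define recursively

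$$\delta_j=\varepsilon_{j+1}:=\min\Big\{\frac{\varepsilon_j}2,\ \frac16\,\delta\big(M_{j+1},N_j,\varepsilon_j/2\big)\Big\},\qquad j\ge0. \tag{4}$$

Say that a finite set $S\subseteq K$ is *$j$-good at $x$* if

1. $|S|\le M_j$;
2. $S\subseteq T^{\varepsilon_j}$ for some thin set $T$;
3. $S\subseteq B(x,2\delta_0+\varepsilon_j)$.

This property passes to subsets of $S$ and to points near $x$. A labelling $G$ is *$j$-good* if $G(x)$ is $j$-good at $x$ for every $x$.

There is no $0$-good labelling. Its sets $K_v$ would have diameter at most $2(2\delta_0+\varepsilon_0)\le4\varepsilon_0$, and each point would lie in at most $M_0$ of them. We now suppose that $a$ and $F$ satisfy (3), and construct such a labelling.

*Step 1: there is a $J$-good labelling for some $J$.* Choose $J$ with $M_J\ge2^n$. Since $F$ has compact graph, the sets
$$\{t'\in a(K):F(t')\subseteq F(t)^{\varepsilon_J}\},\qquad t\in a(K),$$
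form an open cover of $a(K)$. Choose $\eta>0$ such that each ball of radius $\eta$ in $a(K)$ lies in one of them. By compactness and (3), we may also assume that $|t-a(x)|<\eta$ and $z\in F(t)$ imply $d(x,z)<2\delta_0$.

Take a grid of closed cubes of diameter less than $\eta$ in $\mathbb R^n$. For every cube $D$ meeting $a(K)$, choose $t_D\in D\cap a(K)$ and $v_D\in F(t_D)$. Then $G(x):=\{v_D:a(x)\in D\}$ is a $J$-good labelling.

*Step 2: a $(j+1)$-good labelling $G$ yields a continuous family of measures with $(j+1)$-good supports.* Each $x$ has an open neighborhood $W_x$ such that, for $z\in W_x$, we have $G(z)\subseteq G(x)$ and $G(x)$ is $(j+1)$-good at $z$. Choose $\eta'>0$ such that every ball of radius $\eta'$ lies in some $W_x$.

Let $V$ be the range of $G$, and let $\mu_z\in\Delta(V)$ have weights proportional to $\max\{0,\eta'-d(z,K_v)\}$. The map $z\mapsto\mu_z$ is well defined and continuous. If $B(z,\eta')\subseteq W_x$, then $\operatorname{supp}\mu_z\subseteq G(x)$. Hence $\operatorname{supp}\mu_z$ is $(j+1)$-good at $z$.

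*Step 3: this family yields a $j$-good labelling.* Let $S:=\operatorname{supp}\mu_x$.

If $j\ge1$, a thin set is covered by at most $N_j$ closed balls of radius $\delta_j$, centered at the points of a maximal separated subset. Since $\varepsilon_{j+1}=\delta_j$, condition 2 shows that $S$ is a union of at most $N_j$ sets of diameter at most $4\delta_j$. If $j=0$, condition 3 gives $\operatorname{diam}S\le6\delta_0$.

In either case, (4) allows us to apply Lemma 5.1. We obtain a labelling $G'$ with $|G'(x)|\le M_j$ and $G'(x)\subseteq(\operatorname{supp}\mu_x)^{\varepsilon_j/2}$. It is $j$-good because $\varepsilon_{j+1}+\varepsilon_j/2\le\varepsilon_j$.

Applying Steps 2 and 3 for $j=J-1,\dots,0$ gives a $0$-good labelling, a contradiction. □

## 6 Characterizing when All Free-disposal Sets Are Retracts

We work under either of the following assumptions.

- **Assumption (A1):** $L$ is reflexive and has Rademacher type greater than $1$. The closed convex cone $P\neq L$ is arbitrary.
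- **Assumption (A2):** $L$ is a Banach lattice, $P$ is its positive cone, and there are $c>0$ and $1\le s<+\infty$ such that $(\sum\|y_i\|^s)^{1/s}\le c\|\sum y_i\|$ for all finite families of pairwise disjoint vectors.

Every uniformly convex space satisfies (A1), and a Banach space has type greater than $1$ exactly when its dual does [20, Chapter 13]. Thus (A1) covers all such cones in Hilbert spaces and in $L^p$ and $l^p$, $1<p<+\infty$. Assumption (A2) includes the natural cones of $L^1$ and $l^1$.

**Lemma 6.1.** *Assume* (A1) *or* (A2)*, and suppose that $\operatorname{cl}(P-P)=L$ and $P$ is not solid. There are $\beta>0$ and a sequence $\omega(N)\to0$ with the following property. For any positive integers $n_0,n_1,\dots$, there are disjoint index sets $I_j$ with $|I_j|=n_j$, and linearly independent functionals $f_i\in P^*$, $i\in I:=\bigcup_jI_j$, such that:*

(a) *if $H\subseteq I_j$ and $\pi\in\operatorname{span}\{f_i:i\in H\}$ has norm $1$, then some $u\in\beta\mathbb B$ satisfies $\langle\pi,u\rangle>1$ and $\langle f_i,u\rangle=0$ for all $i\in I\setminus H$;*

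(b) *if $H_1,\dots,H_N\subseteq I_j$ are pairwise disjoint and each $\pi_l\in\operatorname{span}\{f_i:i\in H_l\}$ has norm $1$, then $\|\pi_1+\dots+\pi_N\|\le N\omega(N)$.*

*Proof.* Assume (A1). By Proposition 3.2(b), $\Sigma$ contains a weakly null sequence $(f_i)$. By the Bessaga–Pełczyński selection principle [21, Vol. I, Section 1.a], we may assume that it is basic, with basis constant at most $2$.

By the Brunel–Sucheston theorem, a subsequence generates a spreading model. For a normalized weakly null sequence, the coordinate projections of this model have norm at most $1$; see [4]. Consequently, for every $n$, on the span of any $n$ sufficiently late terms of the subsequence, all coordinate projections have norm at most $2$. Choose successive index sets $I_0<I_1<\cdots$ of the prescribed sizes with this property.

On $\operatorname{span}\{f_i:i\in I\}$, the coordinate projection associated with $H\subseteq I_j$ has norm at most $4\cdot2=8$. Compose it with a norming functional of $\pi$, extend by the Hahn–Banach theorem, and multiply by $2$. Reflexivity gives (a) with $\beta=16$.

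For (b), the bound on the projections gives $\|\sum\pi_l\|\le4\|\sum\pm\pi_l\|$ for every choice of signs. Averaging over the signs yields $\|\sum\pi_l\|\le4c'N^{1/s'}$, where $L^*$ has type $s'>1$ with constant $c'$.

Now assume (A2). The norm is order continuous, so principal bands are projection bands [21, Vol. II, Sections 1.a and 1.f]. Since $P$ is not solid, $L$ is infinite-dimensional and contains a sequence of disjoint nonzero positive vectors. Let $R_i$ be the corresponding band projections, and choose nonzero positive functionals with $f_i=f_i\circ R_i$. Take any disjoint index sets of the prescribed sizes, and write $R_H:=\sum_{i\in H}R_i$.

For (a), choose $u'\in2\mathbb B$ with $\langle\pi,u'\rangle>1$, and put $u:=R_Hu'$. For (b), observe that
$$\Big\langle\sum_l\pi_l,y\Big\rangle\le\sum_l\|R_{H_l}y\|\le cN^{1-1/s}\|y\|.\qquad\square$$

We can now prove the main result.

**Theorem 6.2.** *Assume* (A1) *or* (A2)*, and $\operatorname{cl}(P-P)=L$. The following assertions are equivalent:*

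(a) *$P$ is solid;*

(b) *every free-disposal set has a restoration rule;*

(c) *every free-disposal set is a retract of one of its neighborhoods;*

(d) *$w(A,Y)=0$ for every free-disposal set $Y$ and every nonempty compact set $A\subseteq E(Y,P)$.*

*More precisely, if $P$ is not solid, there is a compact set $A$ such that $Y:=A+P$ satisfies*
$$A\subseteq E(Y,P),\qquad w(A,Y)\ge1,$$
*and $A=E(Y,P)$ when $P$ is pointed. The equivalence of* (a) *and* (b) *also holds without the assumption $\operatorname{cl}(P-P)=L$.*

*Proof.* The shortage rule gives (a) ⟹ (b), and (b) ⟹ (c) is immediate. For (c) ⟹ (d), compose the retraction with finite-dimensional maps converging uniformly to the identity on $A$. By compactness of $A$, these compositions are eventually defined and converge uniformly to the identity. The last sentence of the theorem follows from the rest and Remark 3.1.

Suppose that $P$ is not solid. We construct $A$.

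*Choice of the constants.* Take $\beta$ and $\omega$ from Lemma 6.1, and choose $N_j$ such that

$$(2\beta+1)\,\omega(N_j)\le2^{-j},\qquad j\ge1. \tag{5}$$

Theorem 5.2 provides $(\delta_j)_{j\ge0}$. For every $j\ge0$, take a finite continuous partition of unity on $K$ whose supports have diameter at most $\delta_j$. Let $n_j$ be the number of its members. Lemma 6.1 now provides the sets $I_j$ and the functionals $f_i$. We index the $j$-th partition as $(\psi_i)_{i\in I_j}$.

*Construction of $A$.* For $x\in K$, put
$$I_j(x):=\{i\in I_j:\psi_i(x)>0\},\qquad \pi_j(x):=\frac{\sum_{i\in I_j}\psi_i(x)f_i}{\big\|\sum_{i\in I_j}\psi_i(x)f_i\big\|}\in\Sigma .$$
The map $\pi_j$ is continuous. If $d(x,z)>\delta_j$, then $I_j(x)$ and $I_j(z)$ are disjoint.

Consider the convex sets
$$\Gamma_j(x):=\{u\in\beta\mathbb B:\ \langle\pi_j(x),u\rangle>1,\ \ \langle f_i,u\rangle=0\ \ \forall\,i\in I\setminus I_j(x)\}.$$
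They are nonempty by Lemma 6.1(a). Since $I_j(x')\supseteq I_j(x)$ for $x'$ near $x$, (S) gives a continuous selection $u_j$. Define
$$\Psi(x):=\sum_{j\ge0}2^{-j}u_j(x),\qquad A:=\Psi(K),\qquad Y:=A+P .$$
The map $\Psi$ is continuous and $\|\Psi(x)\|\le2\beta$. So $A$ is compact and $Y$ is a free-disposal set. By construction,

$$\langle\pi_j(z),y\rangle>2^{-j}\qquad\text{if }y\in\Psi(z)+P, \tag{6}$$

$$\langle\pi_j(z),\Psi(x)\rangle=0\qquad\text{if }d(x,z)>\delta_j. \tag{7}$$

*Efficiency.* Since $\delta_j\to0$, (6) and (7) show that $\Psi(x)\in\Psi(z)+P$ only when $x=z$. Suppose that $v\in P$ and $\Psi(x)-v\in\Psi(z)+P$. Then $x=z$, and hence $-v\in P$. Thus $A\subseteq E(Y,P)$. If $P$ is pointed, every point of $Y\setminus A$ belongs to $A+[P\setminus(-P)]$, so equality holds.

*The width.* Suppose that continuous maps $a:A\to\mathbb R^n$ and $b:a(A)\to Y$ satisfy $\|b(a(y))-y\|\le1$ on $A$. Define
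$$F(t):=\{z\in K:\ b(t)\in\Psi(z)+P\},\qquad t\in a(A).$$
This correspondence has closed graph, and its values are nonempty because $b(t)\in Y$. Fix $x\in K$ and put $t:=a(\Psi(x))$.

If $z\in F(t)$ and $d(x,z)>\delta_0$, then (6) and (7) give $\langle\pi_0(z),b(t)-\Psi(x)\rangle>1$. This is impossible, since $\|b(t)-\Psi(x)\|\le1$.

Next, suppose that $j\ge1$ and that $F(t)$ contains points $z_1,\dots,z_{N_j}$ with mutual distances greater than $\delta_j$. The sets $I_j(z_l)$ are pairwise disjoint. By (6), Lemma 6.1(b) and (5),
$$2^{-j}<\Big\langle\frac1{N_j}\sum_l\pi_j(z_l),\,b(t)\Big\rangle\le\omega(N_j)(2\beta+1)\le2^{-j},$$
which is again impossible. Hence $F(t)$ is thin.

The pair $(a\circ\Psi,F)$ therefore satisfies (3), contrary to Theorem 5.2. This proves $w(A,Y)\ge1$, and so (d) ⟹ (a). □

By [16, Corollary 5.3], the equality $E_W(Y,P)=E(Y,P)$ is equivalent to Assumption (H) of that paper, which originates in [6]. Imposing it does not change the answer.

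**Corollary 6.3.** *Under the assumptions of Theorem 6.2, let $L$ be separable and $P$ not solid. There are a free-disposal set $Y'$ and a compact set $A'$ such that*
$$A'\subseteq E(Y',P)=E_W(Y',P),\qquad w(A',Y')>0 .$$
*In particular, $Y'$ is not a retract of any of its neighborhoods.*

*Proof.* By separability there is $q\in\operatorname{qri}P$ [7, Theorem 2.19]. Let $f:=\sum_l2^{-l}g_l$, where $(g_l)$ is weak\* dense in the part of $P^*$ lying in the dual unit ball. Then $f\in P^*$, and $f$ is strictly positive on $P\setminus(-P)$.

The operator $\Lambda y:=y+\langle f,y\rangle q$ is an isomorphism of $L$. It maps $P$ into $P$, and $P\setminus(-P)$ into itself. With $A$ and $Y$ as in Theorem 6.2, put $A':=\Lambda^{-1}A$ and $Y':=\Lambda^{-1}Y$. Then $Y'$ is a free-disposal set, $A'\subseteq E(Y',P)$, and $w(A',Y')\ge1/\|\Lambda\|$.

Since $P$ is not a subspace, $\operatorname{qri}P\subseteq P\setminus(-P)$, and so $E(Y',P)\subseteq E_W(Y',P)$. Conversely, let $y\in Y'$ and $y-v\in Y'$ with $v\in P\setminus(-P)$. For $t:=\langle f,v\rangle/(1+\langle f,q\rangle)>0$ we have $\Lambda(v-tq)=v$. Hence
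$$\Lambda(y-tq)=\Lambda(y-v)+v\in Y .$$
Thus $y-tq\in Y'$, and $y\notin E_W(Y',P)$. □

## 7 Applications in $L^p$

Let $1\le p<+\infty$, and let $L$ be $l^p$ or $L^p(\Omega)$, where $\Omega$ is a nonempty open subset of a Euclidean space. The natural cone $P$ is pointed, generates $L$, is not solid, and satisfies (A2). Theorem 6.2 therefore gives a free-disposal set whose entire efficient frontier is compact and has positive feasible width.

Any two points $y,y'$ of this set are joined inside it by the broken line through $y\vee y'$, which depends continuously on the endpoints. So the set is contractible and locally contractible, although it is not a neighborhood retract.

Such a frontier has to be large. For a compact set $A$, let $\tau_n(A)$ be the infimum, over continuous maps $a:A\to\mathbb R^n$, of the largest diameter of a fiber of $a$. Since $w(A,L)=0$, we always have $\tau_n(A)\to0$.

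**Proposition 7.1.** *Let $L$ be a Banach lattice with positive cone $P$, and let $A$ be a nonempty compact subset of a free-disposal set $Y$. Let $a:A\to\mathbb R^n$ be continuous, and suppose that*
$$\Big\|\bigvee_{i=0}^n|y_i-y|\Big\|<R$$
*whenever $y,y_0,\dots,y_n$ belong to one fiber of $a$. Then $w_n(A,Y)\le R$. In particular, in $L^p$ and $l^p$,*

$$w_n(A,Y)\le(n+1)^{1/p}\,\tau_n(A). \tag{8}$$

*Proof.* By compactness, there is $\eta>0$ such that the strict inequality persists whenever $|a(y_i)-a(y)|\le\eta$ for all $i$. Cover $a(A)$ by finitely many nonempty closed subsets $D_i$ of diameter at most $\eta$, with each point in at most $n+1$ of them. Choose $y_i\in a^{-1}(D_i)$, and put
$$\Gamma(t):=\{z:\ z\ge y_i\text{ whenever }t\in D_i,\ \ \|z-y\|<R\ \ \forall\,y\in a^{-1}(t)\}.$$

This is a convex subset of $Y$, and it contains $\bigvee_{i:\,t\in D_i}y_i$. For fixed $z$, the set $\{t:z\notin\Gamma(t)\}$ is the union of some of the $D_i$ and the compact set $a(\{y\in A:\|z-y\|\ge R\})$. So (S) provides the required map $b$.

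Inequality (8) follows from $\|\bigvee_i|v_i|\|_p^p\le\sum_i\|v_i\|_p^p$. □

Thus, in $L^p$ and $l^p$, we have $w(A,Y)=0$ whenever $\liminf_n n^{1/p}\tau_n(A)=0$. This includes every compact set of finite dimension, since such a set embeds in some $\mathbb R^n$.

### A Nonconvex Model in Finance

The model in [16, Section 6] uses a production set $Z\subseteq L^2$ in which larger payoffs are preferred. Its assumptions are possibility of inaction, convexity, free disposal, and boundedness of $Z\cap L^2_+$. If $Z$ is also closed, the metric projection is a restoration rule.

**Example 7.2.** Take $Y'$ and $A'$ from Corollary 6.3 in $L^2$, choose $y_0\in A'$, and put $Z:=y_0-Y'$. Then $Z$ is closed, and
$$0\in Z,\qquad Z-L^2_+=Z,\qquad Z\cap L^2_+=\{0\}.$$
Its efficient and weakly efficient projects coincide. So $Z$ satisfies all assumptions of the model except convexity. Nevertheless, no continuous procedure, even one defined only near $Z$, turns every proposed project into a feasible one while leaving feasible projects unchanged.

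## 8 Applications in Other Commodity Spaces

**Example 8.1.** Let $L=\mathbb R^n$ with the $p$-norm, and $P=\mathbb R^n_+$. Here $q+\rho\mathbb B\subseteq P$ exactly when all $q_i\ge\rho$. By Theorem 4.1, Proposition 3.2(a) and (1),
$$\kappa(\mathbb R^n_+)=n^{1/p},$$
and the direction $(1,\dots,1)$ is optimal. When a model in $L^p$ is discretized into $n$ states, the loss of this factor is therefore unavoidable, in the worst case, for every continuous rule.

**Example 8.2.** The natural cone of $c_0$ is not solid. The dual norm is additive on $l^1_+$, so $\gamma(P)=\kappa(P)=1$. Hence every free-disposal set has a restoration rule.

More generally, *every separable nonreflexive Banach space contains a nonsolid closed convex cone with $\kappa(P)<+\infty$.* The construction is in the spirit of [23].

Take $z\in L^{**}\setminus L$ of norm $1$. It is not weak\* continuous on the dual ball, which is weak\* metrizable. So there is a weak\* null sequence with $\|f_n\|\le1$ and $\langle z,f_n\rangle\ge\theta>0$. Put
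$$P:=\{y:\langle f_n,y\rangle\ge0\ \ \forall\,n\}.$$
An inclusion $q+\rho\mathbb B\subseteq P$ would give $\langle f_n,q\rangle\ge\rho\theta$ for all $n$. Hence $P$ is not solid.

For $f=\sum\lambda_nf_n$ with $\lambda\in l^1_+$, we have
$$\theta\|\lambda\|_1\le\langle z,f\rangle\le\|f\|\le\|\lambda\|_1 .$$
The map $\lambda\mapsto f$ is the adjoint of an operator from $L$ to $c_0$. By these inequalities and the Krein–Šmulian theorem, the cone of all such $f$ is weak\* closed, and so it equals $P^*$. Thus $\langle z,f\rangle\ge\theta$ on $\Sigma$. This gives $\gamma(P)\ge\theta$, and Theorem 4.1 applies.

Reflexivity alone is not enough for the implication (d) ⟹ (a) in Theorem 6.2.

**Example 8.3.** Let $L$ be Tsirelson's original space, with the coordinatewise order. It is a reflexive Banach lattice whose cone is not solid. By a theorem of Casazza and Odell [9, Chapter V] and duality, there is $c$ such that
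$$\|v_1+\dots+v_m\|\le c\max_i\|v_i\|$$
whenever the $v_i$ have disjoint supports and vanish in the first $m$ coordinates.

Let $A$ be a nonempty compact subset of a free-disposal set $Y$, and let $\varepsilon>0$. Choose a continuous map $A\to\mathbb R^m$ whose fibers have diameter less than $\varepsilon$. Append the first $m$ coordinates to obtain $a:A\to\mathbb R^{2m}$.

If $y,y_0,\dots,y_{2m}$ lie in one fiber of $a$, then $\bigvee_i|y_i-y|$ is a sum of at most $3m$ disjoint vectors. Each has norm less than $\varepsilon$ and vanishes in the first $m$ coordinates. Proposition 7.1 gives $w_{2m}(A,Y)\le3c\varepsilon$. Hence $w(A,Y)=0$.

## 9 Conclusions

The quasi-relative interior makes it possible to test individual points for efficiency when the ordering cone is not solid. For continuous procedures acting on a whole nonconvex set, the situation is different. In uniformly convex spaces, an interior point of the closed convex ordering cone is necessary and sufficient for all closed free-disposal sets to admit restoration rules. When such a point exists, the shortage function already has the best worst-case constant. In $L^p$ and $l^p$, $1\le p<+\infty$, even a compact efficient frontier can fail to have feasible continuous approximations with finitely many parameters.

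Two questions remain open. Theorem 4.1 describes, in every Banach space, the cones admitting rules with a common linear bound, but we have no such general description when the bound is dropped. We also do not know whether the exponent $1/p$ is sharp in the sufficient condition for $w(A,Y)=0$ derived from (8).

## References

[1] Asimow, L., Directed Banach spaces of affine functions, *Trans. Amer. Math. Soc.*, **143** (1969), 117–132.

[2] Baes, M.; Koch-Medina, P.; Munari, C., Existence, uniqueness and stability of optimal portfolios of eligible assets, arXiv:1702.01936.

[3] Baes, M.; Munari, C., A continuous selection for optimal portfolios under convex risk measures does not always exist, arXiv:1711.00370.

[4] Beauzamy, B.; Lapresté, J.-T., "Modèles étalés des espaces de Banach", Hermann, Paris, 1984.

[5] Bonnisseau, J.-M.; Cornet, B., Existence of equilibria when firms follow bounded losses pricing rules, *J. Math. Econ.*, **17** (1988), 119–147.

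[6] Bonnisseau, J.-M.; Crettez, B., On the characterization of efficient production vectors, *Economic Theory*, **31** (2007), 213–223.

[7] Borwein, J. M.; Lewis, A. S., Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Program.*, **57** (1992), 15–48.

[8] Browder, F. E., The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.*, **177** (1968), 283–301.

[9] Casazza, P. G.; Shura, T. J., "Tsirelson's Space", Lecture Notes in Math. 1363, Springer, Berlin, 1989.

[10] Cauty, R., Un espace métrique linéaire qui n'est pas un rétracte absolu, *Fund. Math.*, **146** (1994), 85–99.

[11] DeVore, R. A.; Howard, R.; Micchelli, C., Optimal nonlinear approximation, *Manuscripta Math.*, **63** (1989), 469–478.

[12] Dranishnikov, A. N., On a problem of P. S. Aleksandrov, *Math. USSR-Sb.*, **63** (1989), 539–545.

[13] Dugundji, J., An extension of Tietze's theorem, *Pacific J. Math.*, **1** (1951), 353–367.

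[14] Engelking, R., "Dimension Theory", North-Holland, Amsterdam, 1978.

[15] Feinstein, Z.; Rudloff, B., Deep learning the efficient frontier of convex vector optimization problems, arXiv:2205.07077.

[16] Flores-Bazán, F.; Flores-Bazán, F.; Laengle, S., Characterizing efficiency on infinite-dimensional commodity spaces with ordering cones having possibly empty interior, Preprint 2013-26, CI²MA, Universidad de Concepción, 2013.

[17] Gerth, C.; Weidner, P., Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.*, **67** (1990), 297–320.

[18] Horvath, C., Max-plus convexity in Riesz spaces, arXiv:1905.00946.

[19] Lacher, R. C., Cell-like mappings. I, *Pacific J. Math.*, **30** (1969), 717–731.

[20] Diestel, J.; Jarchow, H.; Tonge, A., "Absolutely Summing Operators", Cambridge University Press, Cambridge, 1995.

[21] Lindenstrauss, J.; Tzafriri, L., "Classical Banach Spaces", Vols. I and II, Springer, Berlin, 1977 and 1979.

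[22] Martínez-Legaz, J.-E.; Rubinov, A. M.; Singer, I., Downward sets and their separation and approximation properties, *J. Global Optim.*, **23** (2002), 111–137.

[23] Matoušková, E.; Stegall, C., A characterization of reflexive Banach spaces, *Proc. Amer. Math. Soc.*, **124** (1996), 1083–1090.

[24] Tammer, C.; Zălinescu, C., Lipschitz properties of the scalarization function and applications, *Optimization*, **59** (2010), 305–319.

[25] Walsh, J. J., Dimension, cohomological dimension, and cell-like mappings, in "Shape Theory and Geometric Topology", Lecture Notes in Math. 870, Springer, Berlin, 1981, 105–118.
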